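\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks=false]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\HH}{\hat{H}}
\newcommand{\MH}{\hat{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Equilibrium of Growth-Rate Miners:\\
A Short Proof for the Quadratic Payoff\\
and a Correction for the Logarithmic Payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yamamoto, Laszka, and Kojima gave closed formulas for the best response and the
equilibrium of blockchain miners who choose both their size and their financing.
Their derivation replaces the expected log-return by a quadratic approximation.
We give a short proof for this quadratic payoff. After a change of variable, it
is proportional to a product of three numbers with a fixed sum, so one use of the
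AM--GM inequality determines size and financing together. The proof applies
whenever the formulas give nonnegative hash rates and each strategic miner has a
rival who mines. Neither condition can be dropped.

For the log-return itself, the formulas fail as soon as a strategic miner is
active. In that setting, assuming at least two strategic miners or some outside
hash rate, we prove that the stage game has exactly one vector of
pure-equilibrium hash rates, and we bound its distance from the quadratic
solution.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Proof of Work, Kelly Criterion,
Nash Equilibrium}

\section{Introduction}

\subsection{Background}
A Proof-of-Work miner has to decide how much equipment to run and how much equity
to hold against a run of bad luck. Yamamoto, Laszka, and Kojima~\cite{YLK} study
these decisions for miners who aim at compound growth. Let $Y$ be the world hash
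rate at which a given miner breaks even, and let $N$ be the hash rate of its
rivals. Their Theorem~2 says that the miner should run $(Y-N)/3$. Their main
result, Theorem~3, gives the resulting equilibrium in closed form.

The argument in~\cite{YLK} first replaces the expected log-return by a quadratic
payoff. It then optimizes the leverage at a fixed size, expresses the optimal
value through the Sharpe ratio, computes that ratio as a function of size, and
differentiates again. Finally, it solves a linear system. We replace both
optimizations, and the Sharpe ratio that connects them, by one identity.

\subsection{Dividing the Gap into Three Parts}
A small example shows the idea. Suppose that a block pays $1$, that you break
even at a world hash rate of $100$, and that your rivals run $70$. If you run $M$
and hold equity $E$, your quadratic payoff turns out to be
\[
\frac{M\cdot u\cdot(30-M-u)}{350000},
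\qquad\text{where } u=\frac{3500}{E\,(70+M)}.
\]
Whatever $M$ is, you can give $u$ any positive value by choosing $E$. You are
therefore cutting the gap of $30$ into three parts so as to maximize their
product, and the best cut is $10+10+10$. This gives $M=10$ and $E=4.375$ at once.
The factor $1/3$ in~\cite{YLK} counts the parts.

\subsection{Quadratic and Logarithmic Payoffs}
The two theorems of~\cite{YLK} are worded for the logarithmic payoff and derived
for the quadratic one, so we must say which version we prove.

Theorems~\ref{thm:response} and~\ref{thm:equilibrium} establish them for the
quadratic payoff, for any number of miners with unequal costs. The formulas must
give nonnegative hash rates, and each strategic miner must face a positive rival
hash rate. These conditions are implicit in~\cite{YLK}, and both are necessary.
The same proof gives uniqueness of the equilibrium hash rates and covers miners
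who stay out.

For the logarithmic payoff the formulas cannot be proved, because they are false
whenever a strategic miner is active. Theorem~\ref{thm:log} gives the corrected
statement, with an explicit error bound, when there are at least two strategic
miners or some outside hash rate. It takes the place of the Taylor estimates
in~\cite[Appendix~A]{YLK}. The proofs of Theorems~\ref{thm:response}
and~\ref{thm:equilibrium} do not depend on it.

\subsection{Related Works}

\subsubsection{Growth-Rate Mining}
The model and the closed formulas are due to Yamamoto et al.~\cite{YLK}, whose
derivation is the only earlier one we know of. Our step from best responses to
the equilibrium is the calculation in their Appendix~B, with positive parts
added. Our simplification is the product form~\eqref{eq:product}; maximizing such
a product by AM--GM is classical.

Thorp~\cite{Thorp} explains the quadratic approximation of the growth rate and
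its relation to the Sharpe ratio. Kelly~\cite{Kelly} found the exact optimal
growth rate of a bet at fixed odds, which we rederive in
Appendix~\ref{app:response}.

\subsubsection{Equilibrium Points in Contests}
Arnosti and Weinberg~\cite{AW} treat risk-neutral mining as a Tullock contest. In
our notation, they show that an active miner has the share $1-H/Y$, where $H$ is
the equilibrium world hash rate.

Szidarovszky and Yakowitz~\cite{SY} reduce Cournot equilibrium to one monotone
equation in total output. Cornes and Hartley use share functions for the same
purpose in contests~\cite{CH05}, and they also study risk-averse
contestants~\cite{CH08}. Our existence and uniqueness arguments follow this
method.

\section{The Nakamoto Game}

\subsection{Model}
We recall the game of~\cite{YLK} with homogeneous Players, which is the setting
of their Theorems~2 and~3. One unit of equipment costs $1$ and produces one unit
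of hash rate. We write $x^+=\max(x,0)$.

\medskip\noindent\textbf{Environment.}
Each block pays $B>0$. The riskfree rate per stage is $r>-1$.

\medskip\noindent\textbf{Players.}
The strategic Players form the set $I=\{1,\dots,m\}$, with $m\ge1$. Any other
Players have fixed hash rates, with total $Z\ge0$. Player $i\in I$ has a cost
rate $c_i$ with $c_i+r>0$, and its break-even hash rate is
\[
Y_i=\frac{B}{c_i+r}
\]
(written $Y_i'$ in~\cite{YLK}). It chooses Mining Assets $M_i\ge0$ and Equity
$E_i>0$. These determine the rest of its balance sheet, namely the Liabilities
$(M_i-E_i)^+$ and the Riskfree Assets $(E_i-M_i)^+$. We call the Player
\emph{active} if $M_i>0$, and we put $H=Z+\sum_{j\in I}M_j$ and $M_{-i}=H-M_i$.

\medskip\noindent\textbf{Stages.}
Let $\xi_i$ be the indicator that Player $i$ wins the block. This event has
probability $M_i/H$, and nobody wins if $H=0$. The Player pays $c_iM_i$ in
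running costs and $r(M_i-E_i)$ in net interest, so its return on Equity is
\begin{equation}\label{eq:return}
X_i=\frac{B\xi_i-c_iM_i-r(M_i-E_i)}{E_i}
   =r+\frac{B}{E_i}\Bigl(\xi_i-\frac{M_i}{Y_i}\Bigr).
\end{equation}
Stages arrive in a finite time interval according to a Poisson process. We take
the difficulty adjustment to be exact, so the arrivals do not depend on the
Players' choices.

\subsection{Payoffs and Equilibrium}\label{sec:payoffs}
The \emph{quadratic} and \emph{logarithmic} stage payoffs are
\[
G_i=\E[X_i-r]-\frac12\V[X_i],
\qquad
U_i=\E\Bigl[\log\frac{1+X_i}{1+r}\Bigr],
\]
where $\log x=-\infty$ for $x\le0$. The function $g_\infty$ that is maximized
in~\cite[Section~3.1]{YLK} equals $G_i+r-r^2/2$, and the expected log-return
equals $U_i+\log(1+r)$. The additive constants affect no decision. The payoff of
the repeated game is the expected sum of the stage payoffs.

An \emph{equilibrium} is a pure Nash equilibrium of the stage game. The Equity of
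an inactive Player affects no payoff, and we disregard it when we call an
equilibrium unique.

We call a vector $(M_i)_{i\in I}$ \emph{admissible} if $M_i\ge0$ and $M_{-i}>0$
for all $i\in I$. Under either payoff, every equilibrium is admissible. Indeed,
if $M_{-i}=0$, then any $M_i\in(0,Y_i)$ wins with certainty. By~\eqref{eq:return},
both payoffs then tend to infinity as $E_i\to0$, so no best response exists.

\section{Best Response and Equilibrium}

The first two theorems contain Theorems~2 and~3 of~\cite{YLK} for the quadratic
payoff.

\begin{theorem}\label{thm:response}
Take the quadratic payoff, and fix the balance sheets of all Players other than
$i$, with $M_{-i}>0$. If $Y_i>M_{-i}$, then Player $i$ has exactly one best
response, namely
\[
M_i^*=\frac13\Bigl(\frac{B}{c_i+r}-M_{-i}\Bigr),
\qquad
E_i^*=\frac{B\,Y_i\,M_{-i}}{2M_i^*(M_i^*+M_{-i})}.
\]
If $Y_i\le M_{-i}$, then the best responses are the balance sheets with $M_i=0$.
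Choosing a best response at every stage is optimal in the repeated game.
\end{theorem}

\begin{theorem}\label{thm:equilibrium}
Take the quadratic payoff. The system
\begin{equation}\label{eq:system}
\MH_i=\tfrac12(Y_i-\HH)^+\quad(i\in I),
\qquad
\HH=Z+\sum_{i\in I}\MH_i
\end{equation}
has exactly one solution. If $(\MH_i)$ is admissible, then there is a unique
equilibrium, and its Mining Assets are $(\MH_i)$. Otherwise there is no
equilibrium. The solution is
\begin{equation}\label{eq:closed}
\MH_i=\Bigl(\frac1{c_i+r}-\frac1{m+2}\sum_{j\in I}\frac1{c_j+r}\Bigr)\frac B2
      -\frac Z{m+2}
\end{equation}
whenever these $m$ numbers are nonnegative. In particular, \eqref{eq:closed}
gives the equilibrium whenever it is an admissible vector.
\end{theorem}

\begin{theorem}\label{thm:log}
Take the logarithmic payoff, and suppose that $Z>0$ or $m\ge2$. Then there is a
unique equilibrium. Let $M_i$ be its Mining Assets and $H$ its world hash rate.
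Player $i$ is active if and only if $Y_i>H$, and in that case
\begin{equation}\label{eq:bounds}
\frac12\Bigl(1-\frac H{Y_i}\Bigr)<\frac{M_i}{H}<\frac12\Bigl(\frac{Y_i}H-1\Bigr).
\end{equation}
If some strategic Player is active, then $(M_i)$ is not given
by~\eqref{eq:closed}. However, the solution of~\eqref{eq:system} satisfies
\[
|\MH_i-M_i|\le\eta\quad(i\in I),
\qquad
0\le\HH-H\le2\eta,
\]
where $\eta=\max_{j\in I}\,\bigl((Y_j-H)^+\bigr)^2/(2Y_j)$.
\end{theorem}

We prove the first two theorems here and the third in the appendices.

\subsection{Optimal Balance Sheet}
Drop the index $i$ and write $N=M_{-i}>0$, so that $H=M+N$. Replace the variable
$E$ by
\[
u=\frac{BYN}{2EH}.
\]
For each $M\ge0$, the map $E\mapsto u$ is a bijection of $(0,\infty)$. Since
$\xi$ has mean $M/H$ and variance $MN/H^2$, equation~\eqref{eq:return} gives
\begin{equation}\label{eq:product}
G=\frac{BM(Y-H)}{EHY}-\frac{B^2MN}{2E^2H^2}
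 =\frac{2}{Y^2N}\cdot M\cdot u\cdot(Y-N-M-u).
\end{equation}
The last three factors have the fixed sum $Y-N$.

Suppose that $Y>N$. The product is positive only when all three factors are
positive. By the AM--GM inequality, its unique maximum is at $M=u=(Y-N)/3$, which
is the stated pair $(M^*,E^*)$. Suppose instead that $Y\le N$. Then the last
factor is negative, so $G\le0$, with equality exactly when $M=0$.

In the repeated game, a choice at one stage changes neither the number of stages
nor the choices available later. Maximizing each term therefore maximizes the
sum, and Theorem~\ref{thm:response} follows.\qed

\subsection{From Best Responses to the Equilibrium}
By Theorem~\ref{thm:response}, the equilibria correspond to the admissible
vectors with $3M_i=(Y_i-M_{-i})^+$ for all $i$. This condition is equivalent to
$2M_i=(Y_i-H)^+$: for $M_i>0$ both say $2M_i=Y_i-H$, and for $M_i=0$ both say
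$Y_i\le H$. So the equilibria correspond to the admissible solutions
of~\eqref{eq:system}.

That system has exactly one solution, because
$h-Z-\frac12\sum_i(Y_i-h)^+$ is continuous and strictly increasing in $h$, is
negative at $0$, and tends to infinity. Finally, put
$h=(2Z+\sum_jY_j)/(m+2)$. The numbers in~\eqref{eq:closed} are
$\frac12(Y_i-h)$, and their sum is $h-Z$. Hence they solve~\eqref{eq:system} when
they are nonnegative, and Theorem~\ref{thm:equilibrium} follows.\qed

\medskip
Dividing~\eqref{eq:system} by $\HH$ recovers the shares
of~\cite[Corollary~3]{YLK}, and the last part of Theorem~\ref{thm:response}
applies to each Player. This gives the following.

\begin{corollary}\label{cor:share}
At an equilibrium for the quadratic payoff, Player $i$ has the share
$\frac12(Y_i/\HH-1)^+$ of the world hash rate. Playing this equilibrium at every
stage is a Nash equilibrium of the repeated game.
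\end{corollary}

\section{Implications in Practice}

\subsection{Example}
The estimates for Bitcoin in~\cite{YLK} put the world hash rate at $80\%$ to
$85\%$ of break-even. The table shows the equilibrium share of a Player at these
ratios. The values are rounded, and come from Corollary~\ref{cor:share} and from
Lemma~\ref{lem:log} below.
\begin{center}
\begin{tabular}{ccc}
$H/Y_i$ & Quadratic payoff & Logarithmic payoff\\ \hline
$0.85$ & $8.8\%$ & $8.3\%$\\
$0.80$ & $12.5\%$ & $11.5\%$
\end{tabular}
\end{center}

\subsection{When the Approximation Matters}
In Theorem~\ref{thm:log}, suppose that $Y_j\le(1+\delta)H$ for all $j$, with
$\delta\ge0$. Then each $\MH_i$ is in error by at most $\delta^2H/2$, however many
Players there are. The two payoffs differ more for a dominant miner. A majority
share requires $Y_i/H>2$ under the quadratic payoff. Under the logarithmic
payoff, Lemma~\ref{lem:log} puts the threshold at about $2.96$.

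\section{Conclusions}
Under the quadratic payoff, an active miner with rivals divides the gap between
their hash rate and its break-even point into three equal parts. The equilibrium
of~\cite{YLK} follows from this observation whenever it is admissible. Under the
logarithmic payoff, the quadratic solution is an approximation whose error is at
most of second order in the distance from break-even.

\appendix

\section{Best Response for the Logarithmic Payoff}\label{app:response}
This appendix finds the exact share of an optimizing Player. Put $P(0)=Q(0)=0$
and, for $t>0$,
\begin{align*}
P(t)&=1-\frac{1-e^{-t}}{t}=\int_0^1(1-e^{-st})\,ds,\\
Q(t)&=(1-P(t))(e^t-1)=\frac{e^t+e^{-t}-2}{t}
     =\sum_{k\ge1}\frac{2t^{2k-1}}{(2k)!}.
\end{align*}
The integral and the series show that $P$ and $Q$ are continuous increasing
bijections from $[0,\infty)$ onto $[0,1)$ and $[0,\infty)$, respectively. Define
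$\phi(x)=P(Q^{-1}(x^+))$. As before, we drop the index $i$ and write $N=M_{-i}$
and $H=M+N$.

\begin{lemma}\label{lem:log}
Take the logarithmic payoff and let $N>0$. A number $M\ge0$ is the Mining Assets
of a best response if and only if
\[
M/H=\phi(Y/H-1).
\]
If this holds with $M>0$, then the optimal Equity is unique
and~\eqref{eq:bounds} holds. In particular, $M<(Y-N)/3$.
\end{lemma}

\begin{proof}
Put $p=M/H$, $q=M/Y$, and $b=B/((1+r)E)$. By~\eqref{eq:return}, the ratio
$(1+X)/(1+r)$ equals $w_1=1+b(1-q)$ with probability $p$ and $w_0=1-bq$
otherwise. If $M=0$, then $U=0$. If $M>0$ and $H\ge Y$, then the inequality
$\log w\le w-1$, which is strict at $w_0$, gives $U<b(p-q)\le0$. This settles the
case $Y\le N$.

Now let $Y>N$ and $0<M<Y-N$, so that $0<q<p<1$. We may assume $w_0>0$, since
otherwise $U=-\infty$. As $qw_1+(1-q)w_0=1$, Jensen's inequality gives
\[
p\log\frac{qw_1}{p}+(1-p)\log\frac{(1-q)w_0}{1-p}\le0,
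\]
with equality exactly when $b=(p-q)/(q(1-q))$. Thus exactly one Equity is optimal
for this $M$, and it yields Kelly's growth rate
\[
D(M)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}
    =\log\frac YH-\frac NH\,t,
\]
where $t=\log((Y-M)/N)>0$. Differentiating,
\[
D'(M)=\frac{-1+(1-p)t+e^{-t}}{H}=\frac tH\bigl(P(t)-p\bigr).
\]
As $M$ goes from $0$ to $Y-N$, the number $p$ increases strictly from $0$, while
$P(t)$ decreases strictly to $0$. So $D'$ changes sign once, from positive to
negative. Since $D(M)\to0$ as $M\to0$, the maximum is positive. The unique best
response is therefore the point where $p=P(t)$.

The definition of $t$ is equivalent to $Y/H-1=(1-p)(e^t-1)$. Hence $M$ is optimal
if and only if $p=P(t)$ and $Y/H-1=Q(t)$ for some $t>0$. Since $Y>N$, this is
equivalent to $p=\phi(Y/H-1)$.

For the bounds, integrate $s(1-e^{-t})<1-e^{-st}<st$ over $0<s<1$. Together with
$e^{-t}=N/(Y-M)<H/Y$ and $t<Q(t)$, this gives
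\[
\frac12\Bigl(1-\frac HY\Bigr)<\frac{1-e^{-t}}2<p<\frac t2
<\frac12\Bigl(\frac YH-1\Bigr).
\]
The upper bound reads $2M<Y-H$, that is, $3M<Y-N$.
\end{proof}

\section{Equilibrium for the Logarithmic Payoff}
This appendix derives Theorem~\ref{thm:log} from Lemma~\ref{lem:log}. Every
equilibrium is admissible, so its Mining Assets are $M_i=H\phi(Y_i/H-1)$, where
$H>0$ satisfies
\[
\frac ZH+\sum_{i\in I}\phi\Bigl(\frac{Y_i}H-1\Bigr)=1.
\]
Conversely, every root gives an equilibrium, because $\phi<1$ ensures
$M_{-i}>0$. The left side is continuous, nonincreasing, and strictly decreasing
where it is positive. It tends to $0$ as $H\to\infty$. As $H\to0$, it tends to
infinity if $Z>0$ and to $m\ge2$ otherwise. So there is exactly one root.

The criterion for being active and the bounds~\eqref{eq:bounds} come from the
lemma. The vector~\eqref{eq:closed} satisfies $2M_i=Y_i-H$ for all $i$, which
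\eqref{eq:bounds} forbids for an active Player.

It remains to compare the two solutions. Put $a_i=\frac12(Y_i-H)^+$.
By~\eqref{eq:bounds} and the definition of $\eta$,
\[
(a_i-\eta)^+\le M_i\le a_i\qquad(i\in I).
\]
If $\HH<H$, then $\MH_i\ge a_i\ge M_i$ for all $i$, and summing gives
$\HH\ge H$. If $\HH>H+2\eta$, then $\MH_i\le(a_i-\eta)^+\le M_i$ for all $i$, and
summing gives $\HH\le H$. Both are contradictions, so $H\le\HH\le H+2\eta$. It
follows that $\MH_i$, like $M_i$, lies in $[a_i-\eta,a_i]$. Therefore
$|\MH_i-M_i|\le\eta$.\qed

\end{document}
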